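# Max–Min Tree Partitioning by the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The shifting algorithm of Perl and Schach deletes $k$ edges from a tree $T$ with $n$ edges and nonnegative vertex weights, so that the lightest remaining component is as heavy as possible. A short proof of its validity is given, for any terminal root and any resolution of ties. The proof rests on one count: the lower ends of $k$ cuts cannot meet all $k+1$ components of an optimal partition. It is also shown that, when started from a center of $T$ and with suitable tie-breaking, the algorithm can be implemented in $O(k^2\cdot \mathrm{rd}(T)+n\log(k+1))$ operations, where $\mathrm{rd}(T)$ is the radius of $T$. This implies the original bound $O(k^2\cdot \mathrm{rd}(T)+kn)$.

KEY WORDS: tree partitioning, max–min partition, shifting algorithm, pigeonhole principle, complexity analysis

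## 1. *Introduction*

Consider a tree $T$ with $n$ edges whose vertices carry nonnegative weights, and write $W(S)$ for the total weight of a vertex set $S$. Fix $k$ with $1\le k\le n$, and put $q=k+1$. The $q$ components left by the removal of $k$ distinct edges form a *$q$-partition*. Let $\lambda$ be the largest weight that the lightest component of a $q$-partition can have. A partition attaining $\lambda$ is a *max–min $q$-partition*.

Perl and Schach [9] introduced a greedy method for this problem, the Shifting Algorithm, which moves $k$ cuts down the tree one edge at a time. Their main result has two parts:

(a) *Validity*: Started from any terminal vertex, the algorithm finds a max–min $q$-partition.

(b) *Complexity*: Started from a dummy vertex attached to a center of $T$, it can be implemented in $O(k^2\cdot\mathrm{rd}(T)+kn)$ operations, where $\mathrm{rd}(T)$ is the radius of $T$ measured in edges.

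We give self-contained proofs of both parts.

The proof of (a) in [9] selects an optimal partition that is "close" to the output and pairs its cuts with those of the algorithm. A case analysis then shows that no rooted partial subtree ever holds more algorithm cuts than optimal cuts. From this invariant it is deduced that a sufficiently good shift is available until the partition is optimal.

The shifting method was later extended to min–max partitioning [4], general weighting functions [2], and continuous partitioning [5]; see the survey [3]. To our knowledge, the later validity proofs keep the same plan, showing that the cuts of the algorithm stay "above" those of some optimal partition. A different approach, parametric search, led to the algorithms of Megiddo [8] and Cole [6], and to a linear one due to Frederickson (see Frederickson and Zhou [7]). These solve the same problem, but do not establish (a).

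We keep from [9] the idea of looking for a shift that creates a component of weight at least $\lambda$, but we find it by counting. If the lower end of every cut edge is deleted, the remaining pieces are the component of the root and the components that single shifts would create. At most $k$ vertices have been deleted, so some component of an optimal partition survives inside one piece. Thus an arbitrary optimal partition will do, and it is consulted at only one moment of the execution. No pairing of cuts, exchange argument, or invariant relating two partitions is needed. The count itself is the trivial half of the classical equality between the packing and piercing numbers of a family of subtrees of a tree (see [1]). Our contribution is its application to the Shifting Algorithm.

Section 2 proves (a). Section 3 proves (b), with $kn$ reduced to $n\log q$, by an implementation that maintains only a sorted list and a counter. For the min–max shifting algorithm, Perl and Vishkin [10] had already reduced the corresponding $kn$ term by representing the cuts compactly.

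## 2. *The Shifting Algorithm and Its Validity*

Root $T$ at a terminal vertex $r$. Let $s$ be its only son, and call $(r,s)$ the *root edge*. The algorithm places $k$ *cuts* on edges, and only the root edge ever carries more than one. The *head* of a cut is the lower end of its edge. Let $H$ be the current set of heads. Then $|H|\le k$, and an edge carries a cut exactly when its lower end is in $H$.

For a vertex $x$, let $D(x)$ consist of $x$ and all vertices reachable from it by downward paths free of cuts. The *root component* is $D(r)$, and the *down component* of a cut with head $v$ is $D(v)$. Let $W_{\min}$ be the least weight among these $q$ components.

*Remark.* As in [9], cuts sharing the root edge are thought of as lying one above another. The lowest has down component $D(s)$ and is the next to leave. The others have empty down components, of weight zero. Consequently $W_{\min}\le\lambda$ at all times, since either $W_{\min}=0$ or the cuts define a $q$-partition.

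A *shift* moves a cut with head $v$ to an edge $(v,x)$, where $x$ is a son of $v$ and $x\notin H$. Its *resulting component* is $D(x)$, a set that the move does not alter. Its *value* is $W(D(x))$.

**The Shifting Algorithm** [9]

1. Place all $k$ cuts on the root edge.
2. Compute $W_{\min}$.
3. Choose a shift of largest value. If there is no shift, stop.
4. If this value is at least $W_{\min}$, perform the shift and go to step 2. Otherwise stop.

For example, take $k=2$ and a path with weights $2,1,1,2$. One cut makes two shifts, of values 3 and 2. The other stays on the root edge, and all three final components have weight 2.

We use two elementary properties of shifts.

(i) *A shift removes vertices only from the down component of the shifted cut.* Indeed, that component changes from $D(v)$ to $D(x)$, and the difference joins the component immediately above it.

(ii) *A connected set disjoint from $H$ lies in the root component or in the resulting component of some shift.* Indeed, the component of the forest $T-H$ that contains the set is $D(x)$, where $x$ is the highest vertex of that component. Either $x=r$, or the father of $x$ is a head and a cut can be shifted to the edge entering $x$.

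LEMMA 2.1. *Suppose that no shift has value at least $\lambda$. Then the cuts lie on distinct edges and $W(D(r))\ge\lambda$. If the root edge carries a cut, then also $W(D(s))\ge\lambda$.*

PROOF. Let $Q_0,\dots,Q_k$ be the components of any max–min $q$-partition. Each has weight at least $\lambda$, so by (ii) and the hypothesis, every $Q_i$ disjoint from $H$ lies in $D(r)$. Since $|H|\le k$, there is such a component, say $Q_0$. Hence $W(D(r))\ge\lambda$. If the root edge carries no cut, we are done.

Otherwise $D(r)=\{r\}=Q_0$, so each of $Q_1,\dots,Q_k$ meets $H$. Therefore there are $k$ distinct heads, exactly one in each of these sets. In particular the cuts lie on distinct edges. The set $Q_i$ containing the head $s$ contains neither $r$ nor another head, so it lies in $D(s)$. Hence $W(D(s))\ge\lambda$. □

THEOREM 2.2. *For any terminal root and any resolution of ties, the Shifting Algorithm stops with a max–min $q$-partition of $T$.*

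PROOF. Cuts move only downward, so the algorithm stops. Since $W_{\min}\le\lambda$, it cannot stop while some shift has value at least $\lambda$. Consider the first moment at which there is no such shift.

By step 3, all shifts performed so far had value at least $\lambda$. By (i), every cut that has left the root edge therefore has a down component of weight at least $\lambda$. By Lemma 2.1, the cuts lie on distinct edges and the remaining components also have weight at least $\lambda$. So the cuts now define a max–min $q$-partition.

Any later shift keeps the cuts on distinct edges, and by (i) and the test in step 4 it does not decrease $W_{\min}$. □

## 3. *Complexity of the Algorithm*

Following [9], we attach a dummy root $r$ of weight zero to a center $s$ of $T$ and run the algorithm on the enlarged tree. Arithmetic operations and comparisons have unit cost.

THEOREM 3.1. *With this root and a suitable resolution of ties, the Shifting Algorithm finds a max–min $q$-partition of $T$ in $O(k^2\cdot\mathrm{rd}(T)+n\log q)$ operations and $O(n)$ space.*

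PROOF. We first check that the dummy root is harmless. While the root edge carries a cut, $W_{\min}=0$. Moreover some shift exists, since otherwise $H$ would contain $s$ and all its descendants, which number $n+1>k$. So the algorithm stops only when all cuts lie on edges of $T$. Adding $r$ does not lower the optimum, and removing it changes the weight of no final component. By Theorem 2.2, the output is therefore a max–min $q$-partition of $T$.

We now describe the implementation. Let $T_x$ consist of $x$ and its descendants, and put $Z(x)=W(T_x)$. Then
$$W(D(x))=Z(x)-\sum_y Z(y), \tag{1}$$
where $y$ ranges over the heads strictly below $x$ that have no head strictly between them and $x$.

*Initialization.* Find $s$ by repeatedly stripping terminal vertices, and compute all $Z(x)$ from the bottom up. Both take $O(n)$ operations. Order the sons of each vertex so that the $k$ with largest $Z$ (all of them, if there are fewer) come first, in nonincreasing order of $Z$. With a heap of size at most $k$, this takes $O(n\log q)$ operations in all.

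Number the vertices in the corresponding preorder. Each $T_x$ is then an interval, so membership in it can be tested in constant time. We keep $H$ as a list sorted in preorder, and we count the cuts on the root edge.

*Shifting.* Call $x$ *occupied* if $T_x$ contains a head. A shift to $(v,x)$ is a *candidate* if $x$ is occupied or is the first unoccupied son of $v$. We perform only candidates. Occupied vertices stay occupied, and a shift to $(v,x)$ can make only $x$ newly occupied. Hence the occupied sons of every vertex always form an initial segment of its sons.

A shift to an unoccupied son $x$ has value $Z(x)$. A head has at most $k-1$ occupied sons, so its first unoccupied son, if any, has the largest $Z$ among its unoccupied sons. Thus a best candidate is a legitimate choice in step 3, and a candidate exists whenever a shift does.

To carry out steps 2 and 3, form a list $L$ consisting of $r$ followed by a copy of $H$, and call VISIT$(r)$. All variables other than $L$ and $H$ are local.

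```
VISIT(v):
  remove v from the front of L;  a ← Z(v)
  for each son x of v, in order, through the first unoccupied one:
      b ← Z(x)
      while L is nonempty and its front y lies in T_x:
          a ← a − Z(y);  b ← b − Z(y);  VISIT(y)
      if v ≠ r and x ∉ H: report the candidate (v,x) with value b
  report the component weight a
```

The heads strictly below $v$ follow it in $L$, grouped by occupied son in order. By induction, VISIT$(v)$ therefore removes exactly the members of $L$ in $T_v$. When the turn of a son $x$ comes, $x$ is occupied exactly if $L$ begins with a vertex of $T_x$, and $x\in H$ exactly if $L$ begins with $x$. Both tests can thus be made at that point in constant time.

The vertices $y$ met in the while loop are the topmost heads in $T_x$. By (1), the procedure reports all candidates with their correct values, and the weights of all nonempty components. The least of these weights is $W_{\min}$, because empty components occur only when the root component has weight zero.

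There are at most $k+1$ calls. Within a call, every pass of the for loop except possibly the last makes a further call. So steps 2 and 3 take $O(k)$ operations.

*Updating.* After a shift to $(v,x)$, insert $x$ into $H$. If $v=s$, decrease the counter. Delete $v$ from $H$ unless $v=s$ and the counter is still positive. This takes $O(k)$ operations.

*Complexity Analysis.* The head of each cut descends from the center $s$, so there are at most $k\cdot\mathrm{rd}(T)$ shifts. Each iteration costs $O(k)$, and the total, with the initialization, is $O(k^2\cdot\mathrm{rd}(T)+n\log q)$. Only a constant number of items is stored for each vertex. □

Since $\log_2 q\le k$, Theorem 3.1 implies (b).
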